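# Sharp Worst-Case Truncation Orders for Quadratic-Exponential Functionals in the Covariance and Sinusoidal Quantum Karhunen-Loeve Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many terms of the covariance and sinusoidal quantum Karhunen-Loeve expansions are needed, in the worst case, to approximate a finite-horizon quadratic-exponential functional $\mathbf Ee^Q$. The setting is a stable open quantum harmonic oscillator in its invariant state with vacuum inputs. For a fixed three-cavity network with positive semi-definite weights, the functional is finite, yet its truncations are infinite at all orders from a constant up to $e^{2\omega/7}$ and $e^{2\omega/5}$, respectively. Here, $\omega$ is the norm of the weighted commutator operator, and polynomial factors in the size of the weight are omitted. Matching upper bounds hold for every such oscillator and every constant positive semi-definite weight with $\mathbf Ee^{2Q}<+\infty$. Under the same condition, a Legendre expansion of the input fields needs only polynomially many terms. For costs with two sampling times on the same network, an exponential lower bound holds for every cost-independent choice of modes that retains half of the one-point covariance.

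## I. INTRODUCTION

Truncation of the Karhunen-Loeve series of a classical Gaussian process is a conditional expectation. By Jensen's inequality, it cannot increase the exponential moment of a positive quadratic form of the process. In particular, a finite risk-sensitive cost remains finite at every truncation order.

Vladimirov, Petersen and James [1] introduced two quantum Karhunen-Loeve (QKL) expansions for open quantum harmonic oscillators (OQHOs). One expands the driving quantum Wiener process over sinusoids. The other expands the system variables over the eigenfunctions of their quantum covariance kernel. Both have independent vacuum modes as coefficients. The second expansion is used in [1] to represent the quadratic-exponential functional (QEF) $\Xi=\mathbf Ee^Q$ of [2] as a limit of incomplete functionals $\Xi_N$. These are computed under a smallness condition by the method of [3]. The order $N$ required for this approximation is not estimated there.

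Subsequent works [4]–[6] use the eigenbasis of the commutator kernel, adapted to the weight in $Q$, and arrive at a Fredholm determinant formula for $\Xi$. That formula is our starting point, but it does not by itself control the truncations of [1]. Finite-mode error bounds are known for systems coupled to Gaussian baths [7], [8]. The closest is that of Chen and Cai [8], who truncate the covariance eigenbasis and, for a bounded coupling operator, bound the reduced-state error by the discarded eigenvalues. We are not aware of earlier upper or lower bounds on the order needed for the QEF in either expansion of [1].

The present paper shows that discarding vacuum modes can turn a finite QEF into an infinite one, even when their total variance is exponentially small in the size of the weight. For a fixed network with positive semi-definite weights, the covariance expansion needs $e^{(2/7+o(1))\omega}$ terms and the sinusoidal expansion needs $e^{(2/5+o(1))\omega}$ terms. Here, $\omega$ is the norm of the weighted commutator operator. Since $\Xi_N$ itself is infinite, no weakening of the smallness condition in [1, Theorem 4] can remove this obstruction.

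We prove that these exponents are the worst possible for stable OQHOs in the invariant state with vacuum inputs and constant weights satisfying $\mathbf Ee^{2Q}<+\infty$. In this class, a polynomial order suffices if the sinusoids are replaced with Legendre polynomials, whose use for classical Wiener processes is well established [9], [10]. For costs involving two sampling times, however, no cost-independent choice of modes that retains half of the one-point covariance avoids exponential growth. The lower bounds concern truncation to vacuum modes. They do not apply to the weight-adapted method of [5], [6].

Section II specifies the truncations and estimates their residual covariances. Section III provides a finiteness criterion and a perturbation theorem for QEFs. Sections IV and V establish the upper and lower bounds. Section VI treats arbitrary modes and sampled costs, and Section VII concludes.

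## II. FINITE-MODE TRUNCATIONS OF SYSTEM VARIABLES

As in [1], consider an OQHO whose vector $X$ of $n$ system variables satisfies $[X,X^{\rm T}]=2i\Theta$, with $\det\Theta\ne0$, and
$$
dX=AX\,dt+B\,dW,\qquad A\Theta+\Theta A^{\rm T}+BJB^{\rm T}=0. \tag{1}
$$
The matrices $A,B$ are real, and $A$ is Hurwitz. The $m$-dimensional quantum Wiener process $W$ is in the vacuum state and has the Ito matrix $\Omega:=I_m+iJ$, where
$$
J:=\mathbf J\otimes I_{m/2},\qquad \mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
Note that $I_2+i\mathbf J=\chi\chi^*$ for $\chi:=[1,-i]^{\rm T}$. The oscillator is in its invariant zero-mean Gaussian state, so that $\mathbf E(X(s)X(t)^{\rm T})=K(s-t)$, where
$$
K(\tau)=e^{\tau A}V=K(-\tau)^*\quad(\tau\ge0),\qquad AV+VA^{\rm T}+B\Omega B^{\rm T}=0. \tag{2}
$$

Fix a horizon $T>0$, and let $\mathcal K$ be the operator on $L^2([0,T],\mathbb C^n)$ with the kernel $K(s-t)$. Put $B_+:=B(\chi\otimes I_{m/2})$. Then $\mathcal K=GG^*$, where $G$ acts on $\mathbb C^n\oplus L^2([0,T],\mathbb C^{m/2})$ as
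$$
G(x,u)(t):=e^{tA}\sqrt V x+\int_0^te^{(t-s)A}B_+u(s)\,ds. \tag{3}
$$
Its adjoint is
$$
G^*g=(\sqrt Vz(0),B_+^*z),\qquad z(t):=\int_t^Te^{(s-t)A^{\rm T}}g(s)\,ds. \tag{4}
$$

Let $P$ be a finite-rank orthogonal projection on the domain of $G$, with an orthonormal basis $u_k$ of its range. The corresponding *truncation* is
$$
\widehat X(t):=\sum_k\Big((Gu_k)(t)\,a_k+\overline{(Gu_k)(t)}\,a_k^\dagger\Big), \tag{5}
$$
where $a_k$ are annihilation operators of independent vacuum modes, with $[a_j,a_k^\dagger]=\delta_{jk}$. Its covariance operator is $GPG^*=\mathcal K-\mathcal R$, with the residual $\mathcal R:=G(I-P)G^*$. We consider three truncations of order $N\ge1$.

- The *covariance truncation* uses $u_k=G^*h_k/\sqrt{\mu_k}$ for $k<N$, where $h_k$ are orthonormal eigenfunctions of $\mathcal K$ with eigenvalues $\mu_0\ge\mu_1\ge\dots$. This is the truncation in [1, Section VI].
- The *sinusoidal truncation* uses $P=I_n\oplus P_N$, where $P_N$ projects each entry onto the span of $\cos(\lambda_kt)$, $k<N$, with $\lambda_k:=\frac\pi T(k+\frac12)$. It corresponds to retaining $X(0)$ and $N$ terms of the QKL series for $W$ in [1, Section II].
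- The *Legendre truncation* also uses $P=I_n\oplus P_N$, but $P_N$ projects onto polynomials of degree less than $N$.

For a real symmetric weight $\Pi\succeq0$, the QEF is
$$
\Xi:=\mathbf Ee^Q,\qquad Q:=\int_0^TX(t)^{\rm T}\Pi X(t)\,dt. \tag{6}
$$
The incomplete QEF $\Xi_N\in[1,+\infty]$ is obtained by replacing $X$ with $\widehat X$.

In what follows, $c$ denotes positive constants which depend only on $A,B,T$ and may change from line to line. We write $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_{(j)}$ for the norm of the $L^2$-Sobolev space $\mathbb H^j$ on $[0,T]$. We will use the Gagliardo-Nirenberg inequality [11]
$$
\|y^{(j-1)}\|_\infty\le c\,\|y\|^{\frac1{2j}}\,\|y\|_{(j)}^{1-\frac1{2j}},\qquad j=1,\dots,4. \tag{7}
$$
Differentiation of (2) shows that $\mathcal K$ maps $\mathbb H^j$ boundedly into $\mathbb H^{j+2}$. Let $\mathcal E$ be the orthogonal projection onto the closure of $\operatorname{ran}G$, and put
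$$
\sigma:=\begin{cases}7/2&\text{for the covariance truncation},\\ 5/2&\text{for the sinusoidal truncation}.\end{cases} \tag{8}
$$

**Lemma 1.** For any $g\in\mathbb H^1$,
$$
\|\mathcal Eg\|^2\le c\,\|g\|_{(1)}\|G^*g\|. \tag{9}
$$
All three truncations satisfy
$$
\|\mathcal R\|\le cN^{-2},\qquad \operatorname{Tr}\mathcal R\le cN^{-1}. \tag{10}
$$
The covariance and sinusoidal truncations also satisfy
$$
\|\mathcal Rg\|\le cN^{-\sigma}\|g\|_{(2)},\qquad g\in\mathbb H^2. \tag{11}
$$
□

*Proof.* By (2), the subspace $\operatorname{ran}V$ is $A$-invariant and contains $\operatorname{ran}B_+$. Split it into $\operatorname{ran}B_+$ and its orthogonal complement, labelled 1 and 2. Then $\operatorname{ran}G$ consists of the $\operatorname{ran}V$-valued functions $y\in\mathbb H^1$ with
$$
y_2'=A_{21}y_1+A_{22}y_2 .
$$
This equation persists in the $L^2$ closure, so it holds for $y:=\mathcal Eg$. Testing $y-g$ against functions in $\operatorname{ran}G$ whose second component vanishes at $0$ gives
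$$
y_1(t)=g_1(t)-A_{21}^*\int_t^Te^{(s-t)A_{22}^*}(y_2(s)-g_2(s))\,ds.
$$
Starting from $\|y\|\le\|g\|$ and using the two equations alternately, we obtain $\|y\|_{(j)}\le c\|g\|_{(j)}$ for $j=1,2$. Hence $\mathcal Eg=Gw$, where
$$
w:=(\sqrt V\tilde x,B_+^*\tilde u),\qquad \tilde x:=V^+y(0),\qquad \tilde u:=(B_+B_+^*)^+(y'-Ay),
$$
and $(\cdot)^+$ is the pseudoinverse. Moreover, $|\tilde x|+\|\tilde u\|_{(j-1)}\le c\|g\|_{(j)}$. The identity $\|\mathcal Eg\|^2=\langle w,G^*g\rangle$ now proves (9).

The function $z$ in (4) satisfies $z(T)=0$ and $\|z\|_{(j+1)}\le c\|g\|_{(j)}$. Integration by parts gives
$$
\int_0^Tz\cos(\lambda_kt)\,dt=-\frac1{\lambda_k}\int_0^Tz'\sin(\lambda_kt)\,dt=-\frac1{\lambda_k^2}\Big(z'(0)+\int_0^Tz''\cos(\lambda_kt)\,dt\Big), \tag{12}
$$
where the last equality requires $g\in\mathbb H^1$. The first equality implies $\|(I-P_N)z\|\le cN^{-1}\|z\|_{(1)}$. The same estimate is standard for Legendre projections [12]. Thus $\|(I-P)G^*\|\le c/N$ in both cases.

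Passing from order $k$ to $k+1$ adds $m/2$ basis vectors $u$, each with $\|Gu\|^2\le ck^{-2}$. This proves (10) for these two truncations. Their ranks are $O(N)$, so the min-max principle gives $\mu_N\le cN^{-2}$. This proves (10) for the covariance truncation as well.

In the sinusoidal case, the last expression in (12) gives $\|(I-P)G^*g\|\le cN^{-3/2}\|g\|_{(1)}$. Multiplication by $\|G(I-P)\|\le c/N$ yields (11).

In the covariance case, put $v:=(I-P)w$ and $r:=Gv$, so that $\|r\|\le\sqrt{\mu_N}\|v\|$ and $\|r\|_{(1)}\le c\|v\|$. Integration by parts and (7) give
$$
\|v\|^2=\langle w,v\rangle=\tilde x^*r(0)+\langle\tilde u,r'-Ar\rangle\le c\|g\|_{(2)}\|r\|_\infty\le c\mu_N^{1/4}\|g\|_{(2)}\|v\|.
$$
Since $P$ commutes with $G^*G$ and $G^*g=G^*Gw$, we have $\mathcal Rg=GG^*Gv$. Therefore, $\|\mathcal Rg\|\le\mu_N^{3/2}\|v\|\le c\mu_N^{7/4}\|g\|_{(2)}$, which gives (11). ∎

## III. FINITENESS AND PERTURBATION OF QUADRATIC-EXPONENTIAL FUNCTIONALS

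Let $Z(f)$ be self-adjoint quantum variables which depend linearly on $f$ in a real separable Hilbert space and satisfy Weyl commutation relations. Suppose they are in a zero-mean Gaussian state with $\mathbf E(Z(f)Z(g))=\langle f,Cg\rangle$, where $C\succeq0$ is a trace class operator on the complexified space. Let $Q:=\sum_kZ(f_k)^2$ be the form sum over a real orthonormal basis. The case (6) corresponds to $C=\sqrt\Pi\mathcal K\sqrt\Pi$. Define
$$
S:=C+\overline C,\qquad H:=C-\overline C,\qquad \omega:=\|H\|,\qquad D_\tau:=H\coth(\tau H)-S, \tag{13}
$$
with functions of $H$ extended to zero by continuity. The operator $H=-\overline H$ describes the commutators, while $S$ and $D_\tau$ are real.

The sufficiency and the formula in the following theorem are due to [5], [6] when $\ker H=\{0\}$. We include a proof because we also need necessity and singular $H$.

**Theorem 1.** For $\tau>0$, the moment $\mathbf Ee^{\tau Q}$ is finite if and only if $D_\tau\succ0$. In this case,
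$$
(\mathbf Ee^{\tau Q})^{-2}=d(\tau):=\det\Big(\cosh(\tau H)-S\frac{\sinh(\tau H)}H\Big)=\det(\tau D_\tau)\det\frac{\sinh(\tau H)}{\tau H}. \tag{14}
$$
□

*Proof.* In a basis adapted to the real skew-symmetric operator $iH$, the variable $Q$ is a sum of commuting nonnegative terms. Each positive eigenvalue $x$ of $H$ contributes a term $x(\xi^2+\eta^2)$ with $[\xi,\eta]=i$. The kernel of $H$ contributes terms $Z(f)^2$. Mehler's formula [13] and the scalar Gaussian integral give
$$
e^{-\tau x(\xi^2+\eta^2)}=\frac{\mathbf Me^{i\sqrt{2\tanh(\tau x)}(\alpha_1\xi+\alpha_2\eta)}}{\cosh(\tau x)},\qquad e^{-\tau Z(f)^2}=\mathbf Me^{i\sqrt{2\tau}\alpha_1Z(f)},
$$
where $\mathbf M$ averages over independent standard normal variables $\alpha_1,\alpha_2$. Apply these identities to finitely many terms, use $\mathbf Ee^{iZ(f)}=e^{-\langle f,Sf\rangle/4}$, and integrate. Dominated convergence and trace norm continuity of the determinant then yield $\mathbf Ee^{-\tau Q}=d(-\tau)^{-1/2}$ for all $\tau>0$.

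The function $d$ is entire, so $(\mathbf Ee^{zQ})^2d(z)=1$ throughout the open half-plane of convergence. A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of the transform [14, Chapter II]. This abscissa is therefore the first positive zero $\tau_0$ of $d$, with $\tau_0=+\infty$ if there is none. At a finite $\tau_0$, the moment is infinite by monotone convergence.

Finally, $\tau D_\tau-I$ is of trace class, and $D_\tau$ is continuous, decreasing in $\tau$, and positive definite for small $\tau$. The factorisation in (14) shows that $\tau<\tau_0$ is equivalent to $D_\tau\succ0$. ∎

We will use the function
$$
b(x):=\frac x{e^{2x}-1}=\frac{x\coth x-x}2,\qquad e^{2x}b(x)=b(-x)\le|x|+\tfrac12, \tag{15}
$$
in terms of which $D:=D_1=2(b(H)-\overline C)$.

The smallest eigenvalue of $D$ can be of order $\omega e^{-2\omega}$, so an unweighted perturbation estimate is too crude for our purpose. For a second covariance operator $\widehat C=C-R$, with $0\preceq R\preceq C$, we instead use
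$$
\varepsilon:=\max_{0\le s\le1}\|e^{sH}Re^{-sH}\|_1+\|e^{-H}Re^{-H}\|_1. \tag{16}
$$
Hats mark the quantities associated with $\widehat C$.

**Theorem 2.** There is an absolute constant $c_0$ such that, if $\mathbf Ee^{2Q}<+\infty$ and $c_0(1+\omega)\varepsilon\le1$, then $\mathbf Ee^{\widehat Q}$ is finite and
$$
|\ln\mathbf Ee^{\widehat Q}-\ln\mathbf Ee^Q|\le c_0(1+\omega)\varepsilon .
$$
□

*Proof.* We may assume $\varepsilon\le1$. All implied constants below are absolute. Put $\Delta:=H-\widehat H=R-\overline R$. Since $e^{sH}\overline Re^{-sH}$ is the transpose of $e^{sH}Re^{-sH}$, we have $\|e^{sH}\Delta e^{-sH}\|_1\le2\varepsilon$ for $0\le s\le1$.

The interaction picture propagator $U(s):=e^{sH}e^{-s\widehat H}$ (see [15]) satisfies $U'=e^{sH}\Delta e^{-sH}U$. Hence $U:=U(1)$ obeys
$$
\|U^{\pm1}-I\|_1\le e^{2\varepsilon}-1.
$$
Also, the series $x\coth x=1+2\sum_{k\ge1}x^2/(x^2+\pi^2k^2)$ and the resolvent identity give
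$$
\|\widehat H\coth\widehat H-H\coth H\|_1\le\tfrac13\|\widehat H^2-H^2\|_1 .
$$
Thus $\|b(\pm\widehat H)-b(\pm H)\|_1=O((1+\omega)\varepsilon)$.

From $e^H=Ue^{\widehat H}=e^{\widehat H}U^*$ and (15), it follows that
$$
\begin{aligned}
\tfrac12e^H(\widehat D-D)e^{H}&=Ub(-\widehat H)U^*-b(-H)+\overline{e^{-H}Re^{-H}},\\
\tfrac12e^H(\widehat D-D)e^{-H}&=Ub(\widehat H)U^{-1}-b(H)+e^H\overline Re^{-H}.
\end{aligned}
$$
Both right-hand sides have trace norm $O((1+\omega)\varepsilon)$. Since $\widehat D-D$ is real, complex conjugation gives the same bound for the other two choices of signs. Therefore,
$$
\Psi:=\cosh(H)(\widehat D-D)\cosh(H)\quad\text{satisfies}\quad\|\Psi\|_1=O((1+\omega)\varepsilon).
$$

By Theorem 1, the moment assumption implies $S\preceq H\coth(2H)$. Hence $D\succeq H/\sinh(2H)$, and
$$
\Phi:=\cosh(H)D\cosh(H)\succeq\tfrac12H\coth H\succeq\tfrac12I.
$$
For sufficiently large $c_0$, we have $\|\Psi\|_1\le\frac14$. Then $\widehat D\succ0$, and
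$$
|\ln\det\widehat D-\ln\det D|=|\ln\det(I+\Phi^{-1/2}\Psi\Phi^{-1/2})|\le4\|\Psi\|_1.
$$
The derivative of $\ln(\sinh x/x)$ is bounded by 1 in modulus. The logarithm of the last determinant in (14) at $\tau=1$ therefore changes by at most $\|\Delta\|_1\le2\varepsilon$. Theorem 1 completes the proof. ∎

## IV. UPPER BOUNDS FOR THE TRUNCATION ORDER

We return to (6), for which $\omega$ is the norm of the integral operator with the kernel $\sqrt\Pi[X(s),X(t)^{\rm T}]\sqrt\Pi$. Put $\theta:=\max(1,\|\Pi\|)$.

**Theorem 3.** For the OQHO of Section II, there is a constant $c_1$, depending only on $A,B,T$, with the following property. Suppose $\Pi\succeq0$ and $\mathbf Ee^{2Q}<+\infty$, and let
$$
\delta_N:=c_1\theta^5\begin{cases}N^{-1}+e^\omega N^{-7/2}&\text{for the covariance truncation},\\ N^{-1}+e^\omega N^{-5/2}&\text{for the sinusoidal truncation},\\ N^{-1}&\text{for the Legendre truncation}.\end{cases} \tag{17}
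$$
If $\delta_N\le1$, then $\Xi_N$ is finite and $|\ln\Xi_N-\ln\Xi|\le\delta_N$. □

*Proof.* We estimate (16) for $R=\sqrt\Pi\mathcal R\sqrt\Pi$. Since $\omega\le\|H\|_1\le c\theta$, at most $c\theta$ eigenvalues $x$ of $H$ satisfy $|x|>1$. For a corresponding unit eigenvector $f$, the function $g:=\sqrt\Pi f$ satisfies
$$
g=x^{-1}\Pi(\mathcal K-\overline{\mathcal K})g,\qquad \|g\|\le\sqrt\theta,\qquad \|g\|_{(2)}\le c\theta^{3/2}/|x|. \tag{18}
$$
If $x<-1$, then $C=\frac12(S+H)$ and $S\preceq H\coth(2H)$ imply
$$
\|G^*g\|^2=\langle f,Cf\rangle\le\frac{|x|}{e^{4|x|}-1}.
$$
Together with (9) and (18), this gives $e^{2|x|}\|\mathcal Eg\|^2\le c\theta^{3/2}$.

Let $0\le s\le1$. We sum the last estimate over the eigenvalues $x<-1$ and use $e^{-sx}\le e$ on the rest of the spectrum. This yields
$$
\|\mathcal E\sqrt\Pi e^{-sH}\|\le c\theta^{5/4}.
$$
Similarly, splitting the spectrum at $x=1$ gives
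$$
\|e^{sH}\sqrt\Pi\mathcal R\|_1\le e\sqrt\theta\operatorname{Tr}\mathcal R+c\theta e^\omega\max\|\mathcal Rg\|.
$$
Here, the maximum is over the functions (18) with $x>1$, and is zero if there are none. Since $\mathcal R=\mathcal E\mathcal R\mathcal E$, these two bounds and (10) imply
$$
\varepsilon\le c\theta^{5/2}N^{-1}+c\theta^{9/4}e^\omega\max\|\mathcal Rg\|. \tag{19}
$$
For the first two truncations, (11) and (18) give $\|\mathcal Rg\|\le c\theta^{3/2}N^{-\sigma}$. The assertion follows from Theorem 2 and $1+\omega\le c\theta$.

For the Legendre truncation, let $z$ be given by (4), and put $y(t):=\int_0^te^{(t-s)A}\Theta g(s)\,ds$. Since $\operatorname{Im}V=\Theta$, equation (18) leads to
$$
y'=Ay+\Theta g,\qquad z'=-A^{\rm T}z-g,\qquad g=2ix^{-1}\Pi(y+\Theta z).
$$
Thus $(y,z)$ solves a homogeneous linear ODE with a constant matrix of norm at most $c\theta$, and is uniformly bounded by $c\sqrt\theta$. Taylor's formula gives
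$$
\|\mathcal Rg\|\le c\|(I-P_N)z\|\le c\sqrt\theta\,\frac{(c\theta)^N}{N!}.
$$
The condition $\delta_N\le1$ forces $N\ge c_1\theta$. For sufficiently large $c_1$, it follows that $e^\omega\|\mathcal Rg\|\le c\sqrt\theta/N$. Substitution into (19) and Theorem 2 complete the proof. ∎

The power $\theta^5$ has not been optimised. The next section shows that the exponents $7/2$ and $5/2$ in (17) cannot be increased.

## V. MATCHING LOWER BOUNDS FOR A THREE-CAVITY NETWORK

Let $T=1$, $n=m=6$ and $X=[q_1,q_2,q_3,p_1,p_2,p_3]^{\rm T}$, with
$$
\begin{gathered}
\Theta=J,\qquad A=I_2\otimes\mathsf A,\qquad B=I_2\otimes\sqrt{\mathsf M},\\
\mathsf A:=-\begin{bmatrix}1&0&1\\0&1&1\\0&0&1\end{bmatrix},\qquad \mathsf M:=-\mathsf A-\mathsf A^{\rm T}=\begin{bmatrix}2&0&1\\0&2&1\\1&1&2\end{bmatrix}\succ0.
\end{gathered} \tag{20}
$$
These matrices satisfy (1) and describe a passive network in which the third cavity drives the other two. Here $V=\chi\chi^*\otimes I_3$ and $\mathcal K=\chi\chi^*\otimes\mathsf K$. The real symmetric operator $\mathsf K$ has the kernel
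$$
e^{\tau\mathsf A}=e^{-\tau}\big(I_3-\tau(\mathbf e_1+\mathbf e_2)\mathbf e_3^{\rm T}\big) \tag{21}
$$
at time lags $\tau\ge0$, where $\mathbf e_j$ are the standard basis vectors.

In particular, $\mathsf K_{21}=0$, and $\mathsf K_{11}=\mathsf K_{22}=\mathsf K_0$ is the Ornstein-Uhlenbeck covariance operator with the kernel $e^{-|s-t|}$ and unit trace. Its largest eigenvalue $\nu\approx0.739$ is simple. The corresponding unit eigenfunction $\phi$ is smooth and strictly positive on $[0,1]$, and $\phi'(0)=\phi(0)$; see [4, Section III] for the explicit formulas.

For $\theta\ge1$, consider the cost
$$
Q=\int_0^1\Big(\theta(q_1^2+p_1^2)+\tfrac18q_2^2\Big)dt. \tag{22}
$$
The operators (13) are block diagonal. For the first cavity, $H=2i\theta\mathbf J\otimes\mathsf K_0$ and $S=|H|$. For $q_2$, we have $H=0$ and $S=\frac14\mathsf K_0$. Theorem 1 gives
$$
\omega=2\nu\theta,\qquad \mathbf Ee^{\tau Q}=e^{2\tau\theta}\det\big(I-\tfrac\tau4\mathsf K_0\big)^{-1/2},\qquad 0<\tau<4/\nu. \tag{23}
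$$
Hence $\mathbf Ee^{2Q}<+\infty$ and $e^{2\theta}\le\Xi\le\frac2{\sqrt3}e^{2\theta}$ for every $\theta\ge1$.

The eigenfunctions of $\mathcal K$ with nonzero eigenvalues have the form $\chi\otimes\mathsf h_k/\sqrt2$. We take $\mathsf h_k$ real, which affects the truncation only if it splits a multiple eigenvalue. Both QKL truncations then have $\mathcal R=\chi\chi^*\otimes\mathsf R$ with a real operator $\mathsf R$.

The first two cavities are independent, but truncation creates the cross-covariance $-\mathsf R_{21}$ between them. The next lemma shows that a finite QEF tolerates only an exponentially small cross-covariance along the leading mode. It is stated for both processes and single variables.

**Lemma 2.** Let $(q_1,q_2,p_1,p_2)$ be a Gaussian family as in Section III with the covariance operator $\chi\chi^*\otimes\Gamma$. Suppose $\Gamma=(\Gamma_{jk})_{j,k=1,2}\succeq0$ is real, $\|\Gamma_{11}\|,\|\Gamma_{22}\|\le1$ and $\Gamma_{11}\ne0$. For $\theta\ge1$, let $Q$ be associated with $Z=(\sqrt\theta q_1,\,q_2/\sqrt8,\,\sqrt\theta p_1)$. Let $\psi$ be a real unit eigenvector for the largest eigenvalue of
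$$
\Gamma_{11}^2+\tfrac1{8\theta}\Gamma_{12}\Gamma_{21}. \tag{24}
$$
If $\mathbf Ee^Q<+\infty$, then, with an absolute constant $c$,
$$
\|\Gamma_{21}\psi\|\le c\sqrt\theta\,e^{-2\theta\|\Gamma_{11}\|}. \tag{25}
$$
□

*Proof.* Write $\Gamma_{jk}=L_jL_k^{\rm T}$ with real operators $L_j$, and put
$$
F_q:=\begin{bmatrix}\sqrt\theta L_1\\ L_2/\sqrt8\end{bmatrix},\qquad F_p:=\sqrt\theta L_1.
$$
Then
$$
S=2\begin{bmatrix}F_qF_q^{\rm T}&0\\0&F_pF_p^{\rm T}\end{bmatrix},\qquad H=2i\begin{bmatrix}0&F_qF_p^{\rm T}\\-F_pF_q^{\rm T}&0\end{bmatrix}.
$$
The lower diagonal block of $H^2$ is $4\theta^2$ times (24). Hence $x:=\|H\|$ satisfies $2\theta\|\Gamma_{11}\|\le x\le4\theta$, and there is a real unit vector $\varphi$ with
$$
2F_qF_p^{\rm T}\psi=x\varphi,\qquad 2F_pF_q^{\rm T}\varphi=x\psi.
$$

Put $u:=F_q^{\rm T}\varphi$ and $v:=F_p^{\rm T}\psi$, so that $2\langle u,v\rangle=x$. We test the condition $D\succ0$ of Theorem 1 on the eigenvectors $(\varphi,0)$ and $(0,\psi)$ of $H^2$. This shows that both $\|u\|^2$ and $\|v\|^2$ are less than $\frac x2+b(x)$. Since their sum is at least $x$,
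$$
\|u-v\|^2<2b(x),\qquad \|u\|^2-\|v\|^2<2b(x).
$$
Also, $x\|u\|^2=2\langle F_qu,F_qv\rangle$ and $x\|v\|^2=2\langle F_pu,F_pv\rangle$. Subtraction gives
$$
\langle L_2u,L_2v\rangle=4x(\|u\|^2-\|v\|^2)<8xb(x).
$$
Therefore,
$$
\theta\|\Gamma_{21}\psi\|^2=\|L_2v\|^2\le\|L_2(u-v)\|^2+2\langle L_2u,L_2v\rangle\le(2+16x)b(x).
$$
Now (25) follows from $b(x)\le(x+\frac12)e^{-2x}$ and the bounds on $x$. ∎

The cross-covariance created by the QKL truncations decays only algebraically. The reason is that the retained basis functions obey a boundary condition which the function being expanded violates.

**Lemma 3.** For the network (20), the covariance and sinusoidal truncations satisfy
$$
\liminf_{N\to+\infty}N^\sigma\|\mathsf R_{21}\phi\|>0. \tag{26}
$$
□

*Proof.* Put $g:=\phi\mathbf e_1$ and $r:=\mathsf Rg$, so that $r_2=\mathsf R_{21}\phi$. With $j:=\sigma+\frac12$, we will show that
$$
\|r\|_{(j)}\le c\sqrt N,\qquad \lim_{N\to+\infty}r_2^{(j-1)}(0)>0. \tag{27}
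$$
By (7), these two facts imply (26).

*Covariance truncation.* Let $\mathsf P$ project onto the $N$ leading eigenfunctions of $\mathsf K$. Then $r=\mathsf K\rho$, where $\rho:=g-\mathsf Pg$. As in (3), $\mathsf K=\mathsf G\mathsf G^{\rm T}$, where $\mathsf G$ maps $(y(0),u)$ to the solution of $y'=\mathsf Ay+\sqrt{\mathsf M}u$. Since $\mathsf G$ is an isomorphism onto $\mathbb H^1$, the domain of $\mathsf K^{-1/2}$ is $\mathbb H^1$, and
$$
\langle\mathsf K^{-1/2}f,\mathsf K^{-1/2}y\rangle=f(0)^{\rm T}y(0)+\langle f'-\mathsf Af,\mathsf M^{-1}(y'-\mathsf Ay)\rangle \tag{28}
$$
is an equivalent inner product on that space. It follows that $\|\rho\|_{(1)}\to0$, and hence $\|\rho\|_\infty\to0$.

The min-max principle, applied to (28) with cosine polynomials as trial functions, bounds the $N$th eigenvalue of $\mathsf K^{-1}$ by $cN^2$. Thus $\|y\|_{(1)}\le cN\|y\|$ on $\operatorname{ran}\mathsf P$. For $y:=\mathsf K^{-1}\mathsf Pg$, integration by parts in (28), followed by (7), gives
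$$
\|y\|^2=\langle\mathsf K^{-1/2}g,\mathsf K^{-1/2}y\rangle\le c\|y\|_\infty\le c\sqrt N\|y\|.
$$
Consequently, $\|\rho\|_{(2)}=\|g-\mathsf Ky\|_{(2)}\le c\sqrt N$ and $\|r\|_{(4)}\le c\sqrt N$.

Split the integral defining $r(t)=(\mathsf K\rho)(t)$ into the parts $r_+$ over $[0,t]$ and $r_-$ over $[t,1]$. Then
$$
r'=\mathsf Ar_+-\mathsf A^{\rm T}r_-,\qquad r''=\mathsf A^2r_++(\mathsf A^{\rm T})^2r_--\mathsf M\rho .
$$
The second identity implies $r'''(0)=-\mathsf M\rho'(0)+O(\|\rho\|_\infty)$. The first holds for any input to $\mathsf K$, and shows that every $f\in\operatorname{ran}\mathsf K$ satisfies $f'(0)+\mathsf A^{\rm T}f(0)=0$. Applying this to $f=\mathsf Pg$ gives
$$
\rho'(0)+\mathsf A^{\rm T}\rho(0)=g'(0)+\mathsf A^{\rm T}g(0)=-\phi(0)\mathbf e_3.
$$
Hence $r_2'''(0)\to\phi(0)\mathsf M_{23}=\phi(0)>0$, which proves (27) with $j=4$.

*Sinusoidal truncation.* By (3) and (4),
$$
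r'=\mathsf Ar+\mathsf M\rho,\qquad r(0)=0,\qquad \rho:=(I-P_N)z,\qquad z(t):=\int_t^1e^{(s-t)\mathsf A^{\rm T}}g(s)\,ds.
$$
The cosine coefficients of $z$ are $O(k^{-2})$ by (12). Therefore, $\|\rho\|_\infty\to0$ and $\|\rho\|_{(2)}\le c\sqrt N$, so that $\|r\|_{(3)}\le c\sqrt N$.

The cosines have zero derivative at the origin. Hence $\rho'(0)=z'(0)$ and $r''(0)\to\mathsf Mz'(0)$. By (21), $z_2=0$ and $z_3(t)=-\int_t^1(s-t)e^{t-s}\phi(s)\,ds$. Thus
$$
r_2''(0)\to z_3'(0)=\int_0^1(1-s)e^{-s}\phi(s)\,ds>0,
$$
which proves (27) with $j=3$. ∎

**Theorem 4.** Consider the network (20) with the cost (22), whose QEF is finite and given by (23). For the covariance truncation (with real $\mathsf h_k$) and the sinusoidal truncation, there are constants $N_0,c_2>0$ such that, for every $\theta\ge1$,
$$
\Xi_N=+\infty\qquad\text{whenever}\qquad N_0\le N\le\Big(\frac{e^\omega}{c_2\theta}\Big)^{1/\sigma}. \tag{29}
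$$
If $N_*(\theta)$ is the least order from which on all $\Xi_N$ are finite, then
$$
\lim_{\theta\to+\infty}\frac{\ln N_*(\theta)}\omega=\begin{cases}2/7&\text{for the covariance truncation},\\ 2/5&\text{for the sinusoidal truncation}.\end{cases} \tag{30}
$$
□

*Proof.* Apply Lemma 2 to the truncated variables, with $\Gamma_{jk}=\mathsf K_{jk}-\mathsf R_{jk}$. By (10), the operator (24) differs from $\mathsf K_0^2$ by $O(N^{-2})$ in norm, uniformly in $\theta\ge1$. Since $\nu$ is simple, $\|\psi-\phi\|=O(N^{-2})$ for a suitable sign of $\psi$. Hence
$$
\|\Gamma_{21}\psi\|\ge\|\mathsf R_{21}\phi\|-cN^{-4}.
$$
By Lemma 3 and $\sigma<4$, the right-hand side is at least a positive multiple of $N^{-\sigma}$ for all $N\ge N_0$, where $N_0$ does not depend on $\theta$.

Also, $\|\Gamma_{11}\|\ge\nu-cN^{-2}$. If $\Xi_N$ is finite, then (25) therefore implies
$$
(1-cN^{-2})\,\omega\le\sigma\ln N+\tfrac12\ln\theta+c.
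$$
Increase $N_0$ so that the factor on the left is at least $\frac12$. Dividing by it and using the boundedness of $N^{-2}\ln N$, we obtain $\omega\le\sigma\ln N+\ln\theta+c$. This proves (29).

By (23), Theorem 3 applies and gives $N_*(\theta)\le c\theta^5e^{\omega/\sigma}$. Since $\omega=2\nu\theta$, the two bounds yield (30). ∎

At the upper end of the range (29), the omitted part of the mean square cost $\mathbf EQ$ is $O(\theta/N)$, which is exponentially small in $\theta$. Mean square accuracy of a QKL truncation therefore does not certify even the finiteness of its QEF. For the same network and cost, Theorem 3 shows that the Legendre truncation approximates $\ln\Xi$ to within $\delta\le1$ at order $O(\theta^5/\delta)$.

## VI. A LOWER BOUND FOR ARBITRARY MODES AND SAMPLED COSTS

The Legendre estimate relies on the analyticity of the eigenfunctions (18), which comes from the weight being constant. We now keep the network (20), write $X=[q^{\rm T},p^{\rm T}]^{\rm T}$, and consider the sampled costs
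$$
Q=\theta\big((u^{\rm T}q(s))^2+(u^{\rm T}p(s))^2\big)+\tfrac18(v^{\rm T}q(t))^2. \tag{31}
$$
The sampling times and the unit vectors $u,v\in\mathbb R^3$ are subject to
$$
0\le s\le t\le1,\qquad v^{\rm T}e^{(t-s)\mathsf A}u=0. \tag{32}
$$
As in (23), every such cost satisfies $\mathbf Ee^{\tau Q}=e^{2\tau\theta}(1-\tau/4)^{-1/2}$ for $0<\tau<4$. In the next theorem, the modes may depend on the network and on $\theta$, but they must serve all the costs (31), (32).

**Theorem 5.** Let $\theta\ge1$, and let $\widehat X$ be the truncation (5) of the network (20) by an arbitrary orthogonal projection of rank $N$. Suppose $\mathbf E(\widehat X(t)\widehat X(t)^{\rm T})\succeq\frac12V$ for all $t\in[0,1]$. If the truncated QEFs of all the costs (31), (32) are finite, then
$$
N\ge c_3\,\theta^{-1/4}e^{\theta/2}, \tag{33}
$$
where $c_3>0$ is an absolute constant. □

*Proof.* Every function in $\operatorname{ran}G$ has the form $\chi\otimes y$. Hence the covariance kernel of $\widehat X$ is $\chi\chi^*\otimes Y(t,s)$, where
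$$
Y(t,s)=\sum_{k=0}^{N-1}y_k(t)y_k(s)^*,\qquad \tfrac12I_3\preceq Y(t,t)\preceq I_3.
$$
We apply Lemma 2 with scalar blocks, where $\Gamma_{11}=u^{\rm T}Y(s,s)u\ge\frac12$ and $\Gamma_{21}=v^{\rm T}Y(t,s)u$. The latter can be made real by rotating the pair $(u^{\rm T}\widehat q(s),u^{\rm T}\widehat p(s))$, since this preserves the cost and multiplies $\chi$ by a phase. Thus (32) implies
$$
|v^{\rm T}Y(t,s)u|\le\beta:=c\sqrt\theta e^{-\theta}.
$$

Put $\tau:=t-s$. By (21), the condition (32) holds, after normalisation, for the following pairs $(v,u)$:
$$
(\mathbf e_3,\mathbf e_1),\qquad(\mathbf e_1,\tau\mathbf e_1+\mathbf e_3),\qquad(\mathbf e_1-\mathbf e_3,(1+\tau)\mathbf e_1+\mathbf e_3).
$$
They show in turn that $Y_{31}$, $Y_{13}+\tau Y_{11}$ and $Y_{33}-Y_{11}$ are $O(\beta)$. With $w:=\mathbf e_1+\mathbf e_3$, it follows that
$$
w^{\rm T}Y(t,s)w=(2-|t-s|)Y_{11}(t,s)+O(\beta). \tag{34}
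$$
By Hermitian symmetry, this holds uniformly for all $s,t\in[0,1]$.

Evaluate (34) on the grid $t_j:=j/N$, $j=0,\dots,N$. The left-hand side gives a matrix of order $N+1$ and rank at most $N$, which is therefore singular.

On the other hand, $(1-|t_j-t_k|)$ is the Gram matrix of the indicators of the intervals $[t_j,t_j+1]$. A linear combination $f$ of these indicators, with coefficients $\alpha_j$, is constant on cells of length $1/N$. Its jumps include $\alpha_0,\dots,\alpha_{N-1}$ and $-\alpha_N$, so that $\sum_j|\alpha_j|^2\le4N\|f\|^2$. Hence $(2-|t_j-t_k|)\succeq\frac1{4N}I$.

The matrix $(Y_{11}(t_j,t_k))$ is positive semi-definite with diagonal entries at least $\frac12$. By the Schur product theorem, the main term in (34) gives a matrix bounded below by $\frac1{8N}I$. The error matrix has norm $O((N+1)\beta)$. Singularity therefore forces $\frac1{8N}\le c(N+1)\beta$, which implies (33). ∎

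## VII. CONCLUSION

We have shown that the covariance and sinusoidal QKL truncations can make a finite QEF infinite over an exponentially long range of orders. For constant positive semi-definite weights with $\mathbf Ee^{2Q}<+\infty$, their worst-case orders are $e^{2\omega/7}$ and $e^{2\omega/5}$, up to polynomial factors in the size of the weight. Both are attained by one passive three-cavity network. A Legendre expansion of the input fields achieves a polynomial order in the same class. For two-sample costs on that network, an exponential number of modes is unavoidable for any cost-independent truncation that retains half of the one-point covariance. The optimal exponent in this last bound and the optimal polynomial order for constant weights remain open.
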